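# Continuous Minimum Volume Predictive Regions: The Exact Number of Intervals Needed

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional minimum volume predictor among unions of $k$ intervals can jump when the state of the process moves slightly. We ask how many intervals a predictor needs if it must vary continuously with the state and, at every state, have the nominal coverage and at most $1+\varepsilon$ times the minimum volume, for arbitrarily small $\varepsilon$. We consider a real-valued response, a compact metric state space of topological dimension $d\ge1$, and predictive densities which are $L_1$-continuous in the state. Regions are compared by the measure of their symmetric difference. We prove that $k+d+1$ intervals always suffice, and that for some predictive densities $k+d$ do not. This holds for every such state space, every $k\ge1$ and every coverage level in $(0,1)$. A corresponding estimator is obtained when the predictive density is bounded, positive and continuous and the Nadaraya-Watson estimator converges uniformly at a known rate.

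*Keywords:* Continuous selection, minimum volume predictor, nonlinear time series, topological dimension, total variation, unions of intervals.

## 1 Introduction

Polonik and Yao (2000) proposed to predict a time series by the smallest set in a given class which has conditional probability $\alpha$ given the current state $x$. Their main classes consist of the unions of at most $k$ intervals. The predictor is defined, and analyzed, one state at a time. In use, however, it is a function of the state, and this function need not be continuous. When two different regions tie for the smallest volume, an arbitrarily small error in the observed state can replace one forecast by the other.

Their Example 1 suggests a remedy. There the estimated shortest interval changes abruptly near one value of the state, and the predictor they recommend uses a second interval over part of the state space. A spare interval allows a region to start covering a new location before it gives up an old one. We therefore ask: how many intervals does a *continuous* predictor need in order to be as short, at every state, as the best predictor with $k$ intervals?

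We show that for a real response and a compact state space of dimension $d\ge1$ the answer is exactly
$$k+d+1 .$$
Here an arbitrarily small relative excess of volume is allowed, and the worst case is taken over all predictive densities which are $L_1$-continuous in the state. The number of extra intervals depends neither on $k$ nor on $\alpha$. By comparison, gluing local solutions with a partition of unity superimposes up to $d+1$ regions. That may use $(d+1)k$ intervals and multiply the volume by $d+1$.

Minimum volume regions were used for forecasting by Hyndman (1995); see Polonik (1997) for the unconditional theory. Recently Gao, Shan, Srinivas and Vijayaraghavan (2025) took the best union of $k$ intervals as a benchmark for conformal prediction. They approach it by dynamic programming, run separately at each $x$. Le Bars and Humbert (2025) and Braun, Jordan and Bach (2026) learn the region as a function of $x$ by minimizing volume. Ohn (2026) gives minimax rates for conditional level sets under a margin condition. We have not found the cost of continuity treated in the published literature on prediction.

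The closest mathematical work known to us is in approximation theory. DeVore, Howard and Micchelli (1989) imposed continuity on nonlinear approximation. Kainen, Kůrková and Vogt (2000) and Tsar'kov (2016) studied when near-best approximations can be chosen continuously from a given class. Such results, like the selection theorem of Michael (1956), are tied to connectivity properties of the set of admissible choices. In our problem the nearly shortest regions can form a disconnected set, and the task is to find by how much the class must be enlarged. Our construction starts from a total variation relaxation followed by thresholding. This device is familiar from density estimation (Davies and Kovac 2004) and image segmentation (Chan, Esedoglu and Nikolova 2006).

In §2 we give the definitions and outline the construction. The theorems are stated in §3, and §4 describes the model behind the lower bound. All proofs are in the Appendix. The Addendum lists the classical facts which they use.

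## 2 Methodology

### 2.1 A toy model

The following informal example shows why one spare interval is not enough when $k=d=1$. Let a predictive distribution consist of five spikes of negligible width. Three have mass $1/6$ and lie at $0,\frac12,1$. Two have mass $1/4$ and lie at $10,11$. For $\alpha=1/2$, both $[0,1]$ and $[10,11]$ are shortest intervals. Suppose that a predictor has to pass continuously from the first to the second while keeping its coverage.

At some moment the masses it takes from the two clusters are in the ratio $2:3$. They are then at least $1/5$ and $3/10$, so the region meets two spikes in each cluster. With two intervals its length is at least $3/2$.

With three intervals there is no loss. We first add two tiny intervals at $10$ and $11$, then remove $[0,1]$, and finally close the gap.

### 2.2 Continuous predictive regions

Let the state $x$ range over a compact metric space $D$. We write $\dim D$ for its covering dimension (see §6). A compact subset of $\mathbf R^d$ has dimension at most $d$, with equality if it has interior points.

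Let $F(\cdot|x)$ be the conditional distribution of a real response $Y$ given the state $x$. We assume:

(A) $F(\cdot|x)$ has a density $g(\cdot|x)$, and $x\mapsto g(\cdot|x)$ is continuous from $D$ to $L_1(\mathbf R)$.

Let $\mathcal I_k$ be the class of unions of at most $k$ bounded intervals. Sets which differ by a null set are identified, and the distance between $A$ and $B$ is $\mathrm{Leb}(A\triangle B)$. The volume of the minimum volume predictor is
$$\mu_k(\alpha|x)=\inf\{\mathrm{Leb}(B): B\in\mathcal I_k,\ F(B|x)\ge\alpha\}.$$

**Definition 2.1** *A continuous $m$-interval predictor at level $\alpha$ is a continuous map $C:D\to\mathcal I_m$ with $F(C(x)|x)\ge\alpha$ for all $x\in D$.*

The intervals of such a predictor may appear, vanish, merge and split. The definition includes every predictor with the nominal coverage whose $2m$ end-points are continuous functions of $x$.

**Definition 2.2** *Let $m^*(D,k,\alpha)$ be the smallest $m$ with the following property. For every $F$ satisfying (A) and every $\varepsilon>0$, there is a continuous $m$-interval predictor at level $\alpha$ such that*
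$$\mathrm{Leb}(C(x))\le(1+\varepsilon)\,\mu_k(\alpha|x)\quad\text{for all }x\in D. \tag{2.1}$$

### 2.3 Construction

We replace regions by step functions with values in $[0,1]$. Among those with the required coverage, we minimize the volume plus $\gamma$ times the upward variation. After a generic perturbation, a minimizer has at most $d+2$ steps with a fractional value. We turn it into a set by comparing it with a tilted threshold, which is a continuous operation.

If the penalty $\gamma$ is too small, this set has too many intervals. If $\gamma$ is too large, the set is too long. We need a continuous function $\gamma(x)$ which passes between the two kinds of failure.

The difficulty is that the failures need not occur in this order as $\gamma$ grows. We show that, apart from finitely many points which can be avoided, the wrong order occurs at only finitely many states. At these states one interval is still unused, and it is enough to repair the excess of volume.

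## 3 Theoretical properties

Throughout, $k\ge1$ and $\alpha\in(0,1)$ are arbitrary.

**Theorem 3.1 (Sufficiency)**
*Let $\dim D\le d$ and let (A) hold. For every $\varepsilon>0$ there is a continuous $(k+d+1)$-interval predictor at level $\alpha$ which satisfies (2.1).*

**Theorem 3.2 (Necessity)**
*For each $d\ge1$ there is a constant $c_d>0$ with the following property. If $\dim D\ge d$, there exists $F$ satisfying (A) such that every continuous $(k+d)$-interval predictor at level $\alpha$ has*
$$\sup_{x\in D}\ \frac{\mathrm{Leb}(C(x))}{\mu_k(\alpha|x)}\ \ge\ 1+c_d .$$
*The density $g(\cdot|x)$ can be taken to be a finite mixture of fixed normal densities, with weights continuous in $x$.*

**Corollary 3.3 (Exact number of intervals)**
*If $1\le\dim D<\infty$, then*
$$m^*(D,k,\alpha)=k+\dim D+1.$$
*If $\dim D=\infty$, no finite $m$ has the property in Definition 2.2.*

**Remark 3.4** (a) What matters is the dimension of the set of states considered, and not the number of lagged values which describe them. Along a smooth compact arc in $\mathbf R^{10}$, for example, $k+2$ intervals suffice.

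(b) The lower bound occurs for a stationary autoregression of order $d$ which is geometrically strong mixing; see §4.

(c) Both theorems concern the worst state, and not an average over states. Theorem 3.1 is an existence result. We give no bound on the modulus of continuity or on the cost of computation.

For estimation, let $D$ be a compact subset of a Euclidean space, and let $(X_t,Y_t)$, $1\le t\le n$, be the observations. With a positive continuous kernel $K$, the Nadaraya-Watson estimator is
$$\widehat F_n(y|x)=\sum_{t=1}^n I_{\{Y_t\le y\}}K\Big(\frac{X_t-x}{h}\Big)\Big/\sum_{t=1}^nK\Big(\frac{X_t-x}{h}\Big).$$

**Theorem 3.5 (Continuous estimators)**
*Let $\dim D\le d$, and let $g$ be bounded, positive and continuous on $\mathbf R\times D$. Suppose that, for a given positive sequence $\delta_n\to0$,*
$$P\Big\{\sup_{x\in D,\ y\in\mathbf R}|\widehat F_n(y|x)-F(y|x)|\le\delta_n\Big\}\to1. \tag{3.1}$$
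*Then there are estimators $\widehat C_n:D\to\mathcal I_{k+d+1}$, continuous in $x$, and a constant $c$ such that, with probability tending to one,*
$$F(\widehat C_n(x)|x)\ge\alpha\quad\text{and}\quad \mathrm{Leb}(\widehat C_n(x))\le\mu_k(\alpha|x)+c\,\delta_n\qquad\text{for all }x\in D.$$

**Remark 3.6** Dependence between the observations enters only through (3.1). For uniform rates of kernel estimators under strong mixing, see Hansen (2008). Theorem 3.2 applies to each realization of an estimator. Hence, in the model of §4, no continuous estimator with $k+d$ intervals has the property in Theorem 3.5.

## 4 An extremal model

Let $\dim D\ge d\ge1$. By (T1) in §6 and Tietze's theorem, there are a closed set $D_0\subset D$ and a continuous map $z:D\to\mathbf R^d$ with the following properties: $|z|\le\frac12$ on $D$, $|z|=\frac12$ on $D_0$, and the restriction of $z$ to $D_0$ has no continuous extension to $D$ without zeros.

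For an integer $L$ and $0\le r\le d$, let $e^{(r)}=6L(1,\dots,1,0,\dots,0)\in\mathbf R^d$, with $r$ ones. These points span a simplex. Choose $L$, depending only on $d$, so large that this simplex contains a ball of radius $6d+2$ whose center $\pi^*$ has the form
$$\pi_i^*=3n_i+\frac1{d+1},\qquad n_i\text{ integers},\quad n_1+\dots+n_d\text{ odd}.$$
Then $H(z)=\max_r\langle z,e^{(r)}\rangle$ satisfies
$$H(z)\ge\langle z,\pi^*\rangle+(6d+2)|z|. \tag{4.1}$$

Put $\eta=1/\{8(k+d)\}$, $z=z(x)$ and $z_0=0$. The distribution $F(\cdot|x)$ is built from the following parts, with small constants $\omega,\beta>0$.

* **Light atoms.** Group $0$ consists of the atoms at $-2,-4,\dots,-6Ld$, each of weight $2$. The atoms at $3,6,\dots,6Ld$ have weight $3$. They are divided from left to right into groups $1,\dots,d$ of equal size. An atom in group $i$ has probability $\omega(1+z_i)$ times its weight.
* **Heavy atoms.** There are $k$ of them, at the points $20Ld\,r$ for $0\le r<k$. They share the probability $\alpha-\omega\{6Ld+H(z)-\eta\}$ equally.
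* **Background.** The remaining probability is distributed as $N(0,\beta^{-2})$.

We choose $\omega$ so small that the light atoms together have probability less than $(1-\alpha)/2$, and less than half that of a heavy atom. Finally, each atom is replaced by the normal distribution centered at it with standard deviation $\beta$.

The interval $[-6L(d-r),6Lr]$ has length $6Ld$ and contains light atoms of total probability $\omega\{6Ld+\langle z,e^{(r)}\rangle\}$. Take the best $r$, add the other $k-1$ heavy atoms, and enlarge each piece by $\eta$ on both sides. For small $\beta$ this shows that
$$\mu_k(\alpha|x)\le 6Ld+\tfrac14\quad\text{for all }x. \tag{4.2}$$

To obtain a time series, let $X_t=(Y_{t-1},\dots,Y_{t-d})$. Let $D$ be the ball of radius $\frac12$ about the origin, let $D_0$ be its boundary, and let $z(x)$ be the point of $D$ nearest to $x\in\mathbf R^d$. Draw $Y_t$ from $F(\cdot|X_t)$. The background has probability at least $(1-\alpha)/2$, so the $d$-step transition kernel of $X_t$ satisfies Doeblin's condition. The stationary version is therefore geometrically strong mixing.

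## 5 Appendix: Proofs

### Proof of Theorem 3.1

We write $m=k+d+1$.

**Step 1: Discretization.** By (A) the densities form a compact subset of $L_1$. Hence $\inf_x\mu_k(\alpha|x)>0$, and there is a bounded interval $I_0$ with $F(I_0|x)\ge(1+\alpha)/2$ for all $x$. Fix $0<\delta<(1-\alpha)/6$ and put $a=\alpha+2\delta$.

Choose a finite open cover of $D$, with no point in more than $d+1$ members, such that on each member $g(\cdot|x)$ stays within $\delta/3$ of one density. Approximate these finitely many densities within $\delta/3$ by histograms which are positive on a common grid of $N$ cells containing $I_0$. Mix the histograms by a partition of unity.

The resulting vector of cell masses depends on $x$ only through its image in the nerve of the cover. The nerve is a finite simplicial complex of dimension at most $d$, and the vector is affine on each simplex. Add a constant vector $\xi$ with $\|\xi\|_1<\delta/3$, small enough to keep all entries positive, and call the result $p_x$. Let $v$ be a positive vector within $\ell_1$-distance $\delta$ of the vector of cell lengths. We choose $(\xi,v)$ in Step 4. Note that $\sum_ip_{x,i}\ge1-\delta>a$.

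For a set $A$, let $f^A_i$ be the fraction of cell $i$ covered by $A$. For $w\in\mathbf R^N$ write $w(A)=w\cdot f^A$. Then $|p_x(A)-F(A|x)|\le\delta$ for every $A$, and $|v(A)-\mathrm{Leb}(A)|\le\delta$ for $A$ inside the grid.

For $f\in[0,1]^N$ put $f_0=f_{N+1}=0$, and define
$$\kappa(f)=\sum_{i=0}^N(f_{i+1}-f_i)_+=\frac12\sum_{i=0}^N|f_{i+1}-f_i|,$$
$$\nu(x)=\min\{v\cdot f:\ p_x\cdot f\ge a,\ \kappa(f)\le k\}.$$
The function $\nu$ is lower semicontinuous by compactness.

Let $B\in\mathcal I_k$ have $F(B|x)\ge\alpha$. Then $\kappa(f^B)\le k$, because $\kappa$ is subadditive and is at most $1$ for an interval. With $t=6\delta/(1-\alpha)$, the vector $(1-t)f^B+tf^{I_0}$ is admissible in the definition of $\nu(x)$. Therefore
$$\nu(x)\le\mu_k(\alpha|x)+t\,\mathrm{Leb}(I_0)+\delta .$$

From now on all sets lie in the grid, and $x$ ranges over the nerve, which we again call $D$. Call $A$ *acceptable at $x$* if
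$$A\in\mathcal I_m,\qquad p_x(A)>a-\delta,\qquad v(A)<\nu(x)+\delta .$$
It suffices to find a continuous map $x\mapsto A(x)$ with acceptable values. Such a map has coverage at least $\alpha$ and volume at most $\mu_k(\alpha|x)+O(\delta)$, uniformly in $x$.

**Step 2: Patterns.** A *plateau* of $f$ is a maximal run of cells on which $f$ is constant. A *block* is a plateau $J$ with value $f_J\in(0,1)$. Reading from left to right, there are four kinds of block, and we attach a sign $\sigma_J$ to each.

| Block | Entered | Left | $\sigma_J$ |
|---|---|---|---|
| peak | upward | downward | $1$ |
| rise | upward | upward | $0$ |
| fall | downward | downward | $0$ |
| valley | downward | upward | $-1$ |

The *pattern* of $f$ records the signs of its increments and which of its entries equal $0$ or $1$. We identify a pattern $\tau$ with the set of vectors having it. This set is convex and relatively open, and is parametrized by the block values.

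For a vector or a pattern, let $u$ be the number of upward jumps, $j$ the number of blocks, and $b$ the number of plateaus of value $1$. Put
$$\ell=u-j=b-\#\{\text{blocks entered downward}\}.$$
On the closure $\bar\tau$ we have $\kappa(f)=b(\tau)+\sum_J\sigma_Jf_J$, the sum being over the blocks of $\tau$. Hence
$$u(\tau)-\kappa(f)=\sum_{\rm peaks}(1-f_J)+\sum_{\rm valleys}f_J+\#\{\text{rises}\}, \tag{5.1}$$
$$\kappa(f)-\ell(\tau)=\sum_{\rm peaks}f_J+\sum_{\rm valleys}(1-f_J)+\#\{\text{falls}\}. \tag{5.2}$$
In particular $\ell\le\kappa\le u$.

If $f\in\bar\tau$, then $u(f)\le u(\tau)$ and $\ell(f)\ge\ell(\tau)$. To see this, note that each upward jump of $f$, and each downward jump to a positive value, is a jump of the same kind for $\tau$. Moreover each $1$-plateau of $\tau$ lies in a $1$-plateau of $f$. If a $1$-plateau of $f$ contains $r$ of them, then $\tau$ has at least $r-1$ further downward jumps to positive values inside it. It follows that the sets $\{u\le m\}$, $\{\ell\ge k\}$ and $\{j\le d+1\}$ are closed.

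For $w\in\mathbf R^N$ and $\gamma>0$, let $\mathcal L(w,\gamma)$ be the set of maximizers of $w\cdot f-\gamma\kappa(f)$ over $[0,1]^N$. A pattern is *optimal for $(w,\gamma)$* if it meets this set.

**Lemma 5.1** *(a) The closure of an optimal pattern lies in $\mathcal L(w,\gamma)$, and $\mathcal L(w,\gamma)$ is the closure of one pattern.*

*(b) Each block $J$ of an optimal pattern satisfies $w(J)=\sigma_J\gamma$. For an initial segment $I$ of $J$, we have $w(I)\in[0,\gamma]$ if $J$ is entered upward, and $w(I)\in[-\gamma,0]$ otherwise.*

*(c) Let $\tau_i$ be optimal for $(w,\gamma_i)$, where $\gamma_1\le\gamma_2$. Then there are at least $u(\tau_2)-\ell(\tau_1)$ runs $J$ of cells, with distinct first cells, such that $w(J)\in\{0,\pm\gamma_1\}$.*

*Proof.* (a) The objective is affine on each pattern, which gives the first claim. Next, $\kappa$ is affine on the convex set $\mathcal L(w,\gamma)$, so no increment takes both signs there. Thus all points of its relative interior have the same pattern.

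(b) Raising and lowering $f_J$ slightly gives the equation. Now let $I$ be a proper initial run of cells in $J$. If $J$ is entered upward, raising $f$ on $I$ by a small amount $s$ increases $\kappa$ by $s$, while lowering it leaves $\kappa$ unchanged. If $J$ is entered downward, the two effects are interchanged. This gives the bounds, and linear interpolation extends them to all initial segments.

(c) If $\gamma_1=\gamma_2$, use the blocks of the pattern $\tau$ with $\bar\tau=\mathcal L(w,\gamma_1)$. Their number is $u(\tau)-\ell(\tau)\ge u(\tau_2)-\ell(\tau_1)$.

Let $\gamma_1<\gamma_2$. We use the $r$ rises of $\tau_2$ and the $b(\tau_1)-\ell(\tau_1)$ blocks of $\tau_1$ which are entered downward. Setting all blocks of $\tau_1$ to $0$ gives a vector in $\bar\tau_1$ with $\kappa=b(\tau_1)$. Setting the peaks of $\tau_2$ to $1$ and its valleys to $0$ gives a vector in $\bar\tau_2$ with $\kappa=u(\tau_2)-r$. A maximizer for the larger penalty cannot have the larger $\kappa$. Hence $b(\tau_1)+r\ge u(\tau_2)$, and we have enough runs.

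Suppose that two of these runs begin at the same cell $i$. Thresholding vectors of $\tau_1$ and $\tau_2$ gives $0$–$1$ vectors $e^1\in\bar\tau_1$ and $e^2\in\bar\tau_2$ with
$$(e^1_{i-1},e^1_i)=(1,0),\qquad(e^2_{i-1},e^2_i)=(0,1).$$
Let $I$ be the longest run ending at cell $i-1$ on which $e^1=1$ and $e^2=0$. Remove $I$ from $e^1$ and add it to $e^2$. This preserves $w\cdot(e^1+e^2)$ and increases neither value of $\kappa$. By the maximality of $I$ it decreases at least one of them. This contradicts optimality. □

**Step 3: Rounding.** Let $S(x,\gamma)$ be the set of minimizers of $v\cdot f+\gamma\kappa(f)$ subject to $f\in[0,1]^N$ and $p_x\cdot f=a$. By linear programming duality there is a multiplier $\theta$ such that
$$S(x,\gamma)=\{f\in\mathcal L(\theta p_x-v,\gamma):\ p_x\cdot f=a\}.$$
Here $\theta>0$, since otherwise $0$ would be the only maximizer.

Let $\tau$ be optimal for $(w,\gamma)$, where $w=\theta p_x-v$. Consider a set $A$ with $p_x(A)=a$ which contains the $1$-plateaus of $\tau$ and misses its $0$-plateaus. Define the *score* of a block $J$ by
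$$c_J(A)=w(A\cap J)/\gamma+I_{\{J\text{ is entered downward}\}}.$$
We claim that
$$v(A)\le\nu(x)+\gamma\Big\{k-\ell(\tau)-\sum_Jc_J(A)\Big\}. \tag{5.3}$$
Let $w^*$ be the maximum of $w\cdot f-\gamma\kappa(f)$. It is attained by the indicator of the $1$-plateaus, which lies in $\bar\tau$. Thus $w(A)=w^*+\gamma\{\ell(\tau)+\sum_Jc_J(A)\}$. Also $w^*\ge\theta a-\nu(x)-\gamma k$, and $w(A)=\theta a-v(A)$. This proves (5.3).

Rescale the grid to $(0,1)$ and regard $f$ as a step function. When $p_x\cdot f=a$, define
$$R(x,f)=\{y: f(y)>y^s\},$$
with $s\in(0,\infty)$ chosen so that $p_x(R(x,f))=a$. As $s$ runs from $0$ to $\infty$, these sets increase continuously from $\{f=1\}$ to $\{f>0\}$. Hence a suitable $s$ exists and the set is unique.

The map $R$ is continuous. Indeed, let $(x_r,f^r)\to(x,f)$, and pass to a subsequence along which $s_r\to s\in[0,\infty]$.

* If $0<s<\infty$, the indicators converge almost everywhere to that of $R(x,f)$.
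* If $s=0$, every point with $f(y)<1$ is eventually excluded. Then $a\le p_x\{f=1\}\le p_x\cdot f=a$. So $f$ has no block, and the sets converge to $\{f=1\}=R(x,f)$.
* If $s=\infty$, every point with $f(y)>0$ is eventually included, and the argument is symmetric.

An interval of $R(x,f)$ can begin only at an upward jump of $f$, so $R(x,f)\in\mathcal I_{u(f)}$. The set meets each block in an initial segment, so all scores are nonnegative by Lemma 5.1(b). Thus (5.3) gives
$$v(R(x,f))\le\nu(x)+\gamma\{k-\ell(f)\},\qquad f\in S(x,\gamma). \tag{5.4}$$
We call $f$ *low* if $\ell(f)<k$, and *high* if $u(f)>m$. If $f\in S(x,\gamma)$ is neither, then $R(x,f)$ is acceptable.

**Step 4: General position.** Say that there are *$r$ ties at $(x,\theta,\gamma)$* if $r$ runs $J$ with distinct first cells satisfy $(\theta p_x-v)(J)\in\{0,\pm\gamma\}$. For almost every $(\xi,v)$ the following statements hold.

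(G1) There are never more than $d+2$ ties, and $d+2$ ties occur at only finitely many $(x,\theta,\gamma)$.

(G2) If there are $r_i$ ties at $(x,\theta_i,\gamma_i)$, $i=1,2$, and $\theta_1\ne\theta_2$, then $r_1+r_2\le d+4$. Equality occurs at only finitely many $(x,\theta_1,\gamma_1,\theta_2,\gamma_2)$.

To prove this, fix a simplex, the runs and the signs; there are finitely many choices. Runs with distinct first cells have linearly independent indicators. For $\theta_1\neq\theta_2$, the map $(\xi,v)\mapsto(\theta_1\xi-v,\theta_2\xi-v)$ is invertible. So in both cases the equations have a surjective derivative with respect to $(\xi,v)$. They are polynomial in the remaining variables, of which there are at most $d+2$ and $d+4$ respectively. Now apply (T2). We fix such a pair $(\xi,v)$.

Call $(x,\gamma_1)$ *exceptional* if for some $\gamma_2\ge\gamma_1$ there are a low $f^1\in S(x,\gamma_1)$ and a high $f^2\in S(x,\gamma_2)$, each with at most $d+1$ blocks.

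**Lemma 5.2** *There are finitely many exceptional points. At each of them, the pattern $\tau$ of $f^1$ satisfies $S(x,\gamma_1)=\{f\in\bar\tau:p_x\cdot f=a\}$ and*
$$\ell(\tau)=k-1,\qquad j(\tau)\ge3,\qquad u(\tau)\le m-1,$$
$$u(\tau)-\kappa(f)<1\quad\text{for all }f\in S(x,\gamma_1). \tag{5.5}$$

*Proof.* Write $S_i,\theta_i,u_i,j_i,\ell_i$ for the quantities belonging to $f^i$. We have
$$u_1=\ell_1+j_1\le m-1,\qquad u_2-\ell_1\ge d+3.$$
By Lemma 5.1(c) and (G1), $\theta_1\ne\theta_2$.

Suppose that $f\in S_1$ and $\Delta=\kappa(f^2)-\kappa(f)\ge0$. Optimality gives
$$\gamma_2\Delta\le v\cdot(f-f^2)\le\gamma_1\Delta .$$
Both inequalities must be equalities, so the segment from $f$ to $f^2$ lies in $S_1\cap S_2$. By Lemma 5.1(b), any block $J$ of a vector on this segment satisfies
$$(\theta_2-\theta_1)\,p_x(J)=\sigma_J(\gamma_2-\gamma_1).$$
This forces $\sigma_J\ne0$ and $\gamma_1\ne\gamma_2$. If $\Delta>0$, then $\gamma_1=\gamma_2$ and the midpoint of the segment has a block, which is impossible. We conclude that $\kappa\ge\kappa(f^2)$ on $S_1$, and that equality can occur only if $f^2$ has no rise.

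The vector $f^2$ has a block, since otherwise $u_2=\kappa(f^2)\le\kappa(f^1)\le u_1<m$. By (5.2), $\kappa(f^2)\ge\ell_2$, with equality only if all its blocks are rises. Together these facts give $\kappa>\ell_2$ on $S_1$. In particular $u_1\ge\ell_2+1$. Now (G2) yields
$$d+3\le u_2-\ell_1=j_1+j_2-(u_1-\ell_2)\le(d+4)-1 .$$
So $\ell_1=k-1$, $\ell_2=u_1-1$ and $j_1+j_2=d+4$. This proves (5.5), the bound $j_1\ge3$, and, by (G2), the finiteness.

Finally, (G2) shows that the pattern whose closure is $\mathcal L(\theta_1p_x-v,\gamma_1)$ has at most $j_1$ blocks. Its closure contains $\tau$, which has dimension $j_1$. The two patterns therefore coincide. □

**Step 5: Repair at an exceptional point.**

**Lemma 5.3** *Let $(x,\gamma)$ be exceptional. With $\tau$ as in Lemma 5.2, put $S=S(x,\gamma)$ and $\partial S=S\setminus\tau$. The restriction of $R(x,\cdot)$ to $\partial S$ has a continuous extension to $S$ whose values are acceptable at $x$.*

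*Proof.* All sets below have mass $a$ and agree with $\tau$ outside its blocks. Since $\ell(\tau)=k-1$, (5.3) shows that such a set in $\mathcal I_m$ is acceptable if its total score exceeds $1-\delta/\gamma$. By Lemma 5.1(b), the score is $1$ for a full peak, for an empty valley, and for a full or empty fall. By (5.1) and (5.5), $\tau$ has no rise and
$$\sum_{\rm peaks}(1-f_J)+\sum_{\rm valleys}f_J<1\quad\text{on }S. \tag{5.6}$$

Suppose first that some block is immediately followed by a lower block. For every $f\in S$, the set $R(x,f)$ contains the first block or misses the second. One of the two therefore has score $1$, and $R(x,\cdot)$ itself is the required extension.

Assume now that there is no such pair. Two adjacent blocks must then be a valley followed by a peak. But $\tau$ cannot have both a peak and a valley. If it did, we could start in $S\cap\tau$, lower a peak and raise a valley at constant mass, and stop on leaving $\tau$. At that point a peak equals $0$, or a valley equals $1$, or a peak equals a valley. Each of these contradicts (5.6).

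Hence no two blocks are adjacent. Thus $\bar\tau$ is a cube, and $S$ is a convex polytope with relative boundary $\partial S$. Every $f\in\partial S$ has a full or empty block, and by (5.6) this block has score $1$.

Let $R_0(f)$ take from each block $J$ the initial segment of mass $f_Jp_x(J)$. It has at most $u(\tau)\le m-1$ intervals. Interpolating the masses in the blocks linearly gives a homotopy from $R(x,\cdot)$ to $R_0$ which is acceptable on $\partial S$.

We shall deform $R_0$ further, into a map $R_1$ which is acceptable on all of $S$. The deformation will preserve the mass taken from each block, keep all scores nonnegative, and use at most one extra interval. It is then acceptable on $\partial S$ throughout, and the lemma follows from the homotopy extension property (T3).

*Case 1: there is a fall.* Slide the part selected from one fall to the right end of that block. By Lemma 5.1(b) its score stays nonnegative and ends at a value of at least $1$.

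*Case 2: all blocks are peaks, or all are valleys.* Number the blocks, and let $M_i$ be their masses. The *defect* of a block is its unselected part if it is a peak, and its selected part if it is a valley. Let $t_i$ be the mass of the defect in block $i$. The sum $T=\sum_it_i$ is constant on $S$. We have $T<M_i$ for each $i$, since otherwise some $f\in S$ would have $t_i=M_i$, contrary to (5.6).

Measure position within a block by mass, from the right end of a peak and from the left end of a valley. Let $\Psi_i(s)$ be the absolute value of $w([0,s])/\gamma$ in block $i$. By Lemma 5.1(b), $\Psi_i$ is continuous, takes values in $[0,1]$, and has $\Psi_i(M_i)=1$. If the defect is placed at $[s_i,s_i+t_i]$, the score of the block is
$$c_i=\Psi_i(s_i)+\{1-\Psi_i(s_i+t_i)\}.$$
Both terms are nonnegative. The block needs an extra interval only when $0<s_i<M_i-t_i$. The map $R_0$ corresponds to $s_i=0$ for all $i$.

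Let $\Psi_i^*=\Psi_i(s_i^*)$ be the maximum of $\Psi_i$ on $[0,T/2]$. There are at least three blocks, and we number them so that $\Psi_1^*\ge\Psi_2^*\ge\Psi_3^*$. For a small $\rho>0$, define $R_1$ by
$$s_1=\min(s_1^*,\,M_1-t_1),\qquad s_2=s_2^*\min\Big\{1,\frac{(t_1-M_1+s_1^*)_+}{\rho}\Big\},$$
and $s_i=0$ for $i\ge3$.

If $s_2>0$, then $t_1>M_1-s_1^*>T/2$. In that case $s_2+t_2<T<M_2$, so the second defect fits into its block. Also $s_1=M_1-t_1$, so block $1$ needs no extra interval. We deform $R_0$ into $R_1$ by moving first $s_1$ and then $s_2$ linearly from $0$ to these values. At most one extra interval is in use at any time.

It remains to bound the total score of $R_1$.

* Suppose that $t_1\le M_1-s_1^*$. Then $c_1\ge\Psi_1^*$ and $s_2=s_3=0$. One of $t_2,t_3$ is at most $T/2$, and that block has score at least $1-\Psi_1^*$.
* Suppose that $t_1>M_1-s_1^*$. Then $t_3<T/2$, so $c_3\ge1-\Psi_3^*$. Either $s_2=s_2^*$, and then $c_2\ge\Psi_2^*$; or $|s_1-s_1^*|\le\rho$, and then $c_1\ge\Psi_1^*-O(\rho)$.

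The total score is thus at least $1-O(\rho)$, uniformly on $S$. For small $\rho$ this exceeds $1-\delta/\gamma$. □

**Step 6: Choice of the penalty.** Put $\gamma_0=\delta/\{2(k+N)\}$. Comparing with the constant vector of mass $a$, we see that
$$\kappa(f)\le a/(1-\delta)+\|v\|_1/\gamma\quad\text{on }S(x,\gamma).$$
So we can choose $\gamma^*>\gamma_0$ such that $\kappa<1$ on every $S(x,\gamma^*)$. Since $0<a<\sum_ip_{x,i}$, the constraint set varies continuously with $x$. Therefore
$$\mathcal G=\{(x,\gamma,f): x\in D,\ \gamma_0\le\gamma\le\gamma^*,\ f\in S(x,\gamma)\}$$
is compact.

Let $E_0$ be the closed subset of $\mathcal G$ on which $u(f)\le m$ and, in addition, $\ell(f)\ge k$ or $\gamma=\gamma_0$. By (5.4) and $\ell\ge-N$, the map $R$ is acceptable on $E_0$. Let $E$ be the union of $E_0$ and the finitely many fibres of $\mathcal G$ over exceptional points with $\gamma>\gamma_0$. Such a fibre meets $E_0$ only in $\partial S$. By Lemma 5.3, $R|_{E_0}$ extends to a continuous acceptable map $\tilde R$ on $E$.

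The members of $\mathcal I_m$ inside the grid form a finite CW complex. A cell consists of the sets with exactly $r$ boundary points in $(0,1)$ and a given state near $0$. It is parametrized by $0<y_1<\dots<y_r<1$, and the boundary of this simplex is mapped to lower cells. By (T3), $\tilde R$ extends continuously, with values in $\mathcal I_m$, to an open neighborhood $O$ of $E$ in $D\times[\gamma_0,\gamma^*]\times[0,1]^N$. Since $\nu$ is lower semicontinuous, we may shrink $O$ so that all values are acceptable.

Let $W$ be the set of points of $\mathcal G\setminus O$ with $j(f)\le d+1$. It is the union of the compact sets
$$W_-=W\cap\{u\le m\},\qquad W_+=W\cap\{\ell\ge k\},$$
because $u>m$ and $j\le d+1$ imply $\ell>k$. Since $W$ misses $E_0$, the points of $W_-$ are low and have $\gamma>\gamma_0$, while the points of $W_+$ are high. The latter have $\gamma<\gamma^*$, since $\ell\le\kappa<1$ at $\gamma^*$.

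Let $\underline\gamma(x)$ be the largest $\gamma$ occurring in $W_+$ over $x$, or $\gamma_0$ if there is none. Let $\overline\gamma(x)$ be the smallest $\gamma$ occurring in $W_-$ over $x$, or $\gamma^*$ if there is none. Then
$$\underline\gamma(x)<\overline\gamma(x).$$
Otherwise a point of $W_-$ would lie over an exceptional point, and hence in $E$.

The function $\underline\gamma$ is upper semicontinuous and $\overline\gamma$ is lower semicontinuous. A partition of unity therefore gives a continuous function $\gamma(x)$ strictly between them. By adding a small constant, we can make its graph avoid the finitely many $(x,\gamma)$ at which $d+2$ ties occur. Every $f\in S(x,\gamma(x))$ then has at most $d+1$ blocks, and $(x,\gamma(x),f)\notin W$. Hence $(x,\gamma(x),f)\in O$.

Finally, let $f_t(x)$ be the unique minimizer of $v\cdot f+\gamma(x)\kappa(f)+t|f|^2$ under the same constraints, where $t>0$. It is continuous in $x$. If $t_r\to0$ and $x_r\to x$, every limit point of $f_{t_r}(x_r)$ lies in $S(x,\gamma(x))$. By compactness, for small $t$ we have $(x,\gamma(x),f_t(x))\in O$ for all $x$. The map
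$$A(x)=\tilde R(x,\gamma(x),f_t(x))$$
is continuous and acceptable.

q.e.d.

### Proof of Theorem 3.2

We use the model of §4. Suppose that a continuous $(k+d)$-interval predictor at level $\alpha$ has
$$\mathrm{Leb}(C(x))\le6Ld+\tfrac12\quad\text{for all }x.$$
We derive a contradiction when $\beta$ is small enough. In view of (4.2), the theorem then follows with $c_d=1/(24Ld+1)$.

Enlarge each component of $C(x)$ by $\eta$ on both sides, and call an atom *touched* if it lies in an enlarged interval. As $\beta\to0$, the probabilities which $C(x)$ receives from the background and from the untouched atoms tend to zero, uniformly over all such predictors and all $x$.

By the choice of $\omega$, every heavy atom must therefore be touched. Each heavy atom other than the origin is too far from all other atoms to share an interval with one. This leaves at most $d+1$ enlarged intervals, one of which contains the origin.

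Let $T_i$ be the total weight of the touched atoms in group $i$. The light atoms in an interval have total weight at most its length if it contains the origin, and at most its length plus $3$ otherwise. The $T_i$ are integers and $2(d+1)\eta\le\frac14$. Hence
$$T_0+T_1+\dots+T_d\le6Ld+3d. \tag{5.7}$$

For each atom in group $i$, multiply its weight by the probability of $C(x)$ under its normal component, and let $\pi_i(x)$ be the sum of these products. The functions $\pi_i$ are continuous. Write $\pi=(\pi_1,\dots,\pi_d)$. For small $\beta$ we have $\pi_i\le T_i+\eta$, and the coverage requirement gives
$$\sum_{i=0}^d\pi_i+\langle z,\pi\rangle\ge6Ld+H(z)-2\eta. \tag{5.8}$$
By (4.1), (5.7) and (5.8),
$$\langle z,\pi-\pi^*\rangle\ge(6d+2)|z|-3d-(d+3)\eta .$$
The right side is positive on $D_0$.

Choose a continuous $\varphi:D\to[0,1]$ which equals $1$ on $D_0$ and vanishes where $\langle z,\pi-\pi^*\rangle\le0$. The map $\varphi z+(1-\varphi)(\pi-\pi^*)$ extends $z|_{D_0}$, so it has a zero. Where $\varphi>0$, its inner product with $z$ is positive. Hence $\varphi=0$ at the zero, and $\pi(x)=\pi^*$ there.

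At this state $T_i\ge\pi_i^*-\eta>3n_i$ for $1\le i\le d$. Since $T_i$ is a multiple of $3$, it follows that $T_i\ge3n_i+3$. By (4.1) and (5.8),
$$T_0\ge6Ld-3\sum_{i=1}^d n_i-\frac d{d+1}-3\eta\ >\ 6Ld-3\sum_{i=1}^d n_i-1 .$$
Both $T_0$ and the last expression are even, so $T_0\ge6Ld-3\sum_in_i+1$. Adding these bounds gives
$$T_0+T_1+\dots+T_d\ge6Ld+3d+1,$$
which contradicts (5.7).

q.e.d.

Corollary 3.3 follows at once from Theorems 3.1 and 3.2.

### Proof of Theorem 3.5

Again let $m=k+d+1$. Condition (A) holds by Scheffé's lemma. Choose a compact interval $I$ with $\inf_xF(I|x)>\max(\alpha,1-\alpha)$. Every set of probability at least $\alpha$ meets $I$, and $g$ is bounded away from zero on $I\times D$. Growing one interval of such a set inside $I$ shows that
$$\mu_k(\alpha+t|x)\le\mu_k(\alpha|x)+c't \tag{5.9}$$
for all $x$ and all small $t>0$, with a constant $c'$.

Let $\tilde F_n$ be the convolution of $\widehat F_n$ with a centered normal distribution of standard deviation $\delta_n/n$. It satisfies (A). Denote its minimum volumes by $\tilde\mu_k$. Fix a countable dense set of continuous maps from $D$ to $\mathcal I_m$. Let $\widehat C_n$ be its first member such that, for all $x$,
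$$\tilde F_n(\widehat C_n(x)|x)\ge\alpha+4m\delta_n,\qquad \mathrm{Leb}(\widehat C_n(x))\le\tilde\mu_k(\alpha+5m\delta_n|x)+\delta_n .$$
For large $n$ such a member exists, by Theorem 3.1 applied at level $\alpha+5m\delta_n$.

Since $g$ is bounded, on the event in (3.1) the distribution functions of $\tilde F_n$ and $F$ differ by at most $2\delta_n$ for large $n$. Their probabilities of any set in $\mathcal I_m$ then differ by at most $4m\delta_n$. This gives the coverage statement. It also gives $\tilde\mu_k(\alpha+5m\delta_n|x)\le\mu_k(\alpha+9m\delta_n|x)$, and (5.9) completes the proof.

q.e.d.

## 6 Addendum

The covering dimension of a compact metric space is the least $d$ such that every finite open cover has a finite open refinement in which no point belongs to more than $d+1$ sets. The following classical results were used above.

**(T1)** If $D$ is a compact metric space with $\dim D\ge d\ge1$, then some continuous map from a closed subset of $D$ to the sphere $S^{d-1}$ has no continuous extension $D\to S^{d-1}$ (Hurewicz and Wallman 1941, Chapter VI).

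**(T2)** Let $U$ and $V$ be open subsets of Euclidean spaces. Let $\Phi:U\times V\to\mathbf R^r$ be smooth, with surjective derivative in its second argument. Then $0$ is a regular value of $\Phi(\cdot,v)$ for almost every $v$ (Guillemin and Pollack 1974, §2.3). For such $v$ the zero set is empty if $r>\dim U$, and discrete if $r=\dim U$. A discrete semi-algebraic set is finite (Bochnak, Coste and Roy 1998, Chapter 2).

**(T3)** A finite CW complex is a Euclidean neighborhood retract (Hatcher 2002, Corollary A.10). By Tietze's theorem, a continuous map into it from a closed subset of a metric space therefore extends to a neighborhood of that subset. Further, a map from the boundary of a convex polytope into any space extends to the polytope if it is homotopic to a map which does (Hatcher 2002, Proposition 0.16).
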